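# The Limits of Worst-case Optimal Low-Memory Subgraph Monitoring Under Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ammar, McSherry, Salihoglu and Joglekar showed that their algorithm Delta-GJ maintains a join in linear memory and worst-case optimal time when tuples are only inserted. They left deletions open, pointing to expensive tuples that leave and return. We show that such tuples do not harm optimality, and that forbidding them can make it unattainable.

The *schedule* of a workload records when each tuple arrives and leaves, but not its values. For every fixed join without self-joins, and with unit-cost hashing, Delta-GJ is worst-case optimal among the workloads with any given schedule. We give a formula for this worst case that is tight up to polylogarithmic factors.

Now suppose that no tuple is inserted twice. We construct a four-vertex labelled subgraph query and schedules with database size $\Theta(N)$ on which there are only $O(N^{3/2})$ updates and output changes. Yet every always-correct algorithm with $M$ words of $O(\log N)$ bits needs time $\Omega(N^{3/2}\log N/\log(2+M/N))$. This is an unconditional cell-probe bound, so optimality on these workloads requires polynomially superlinear memory. Finally, for labelled subgraph queries without re-insertions, the exponent of the worst-case number of changes is undecidable.

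## 1. Introduction

Monitoring a subgraph query means reporting the matches that appear and disappear as a graph is updated. Ammar et al. [1] set two goals for this task: memory linear in the graph, and work proportional to the largest possible output. Their algorithm Delta-GJ, and its distributed version Delta-BiGJoin, meet both goals on insertion-only workloads [1, Theorem 3.2 and Lemma 3.3]. For deletions, they observe that a costly record might be added and removed many times, and they leave a precise analysis open.

This paper studies how far the two goals remain compatible once deletions are allowed.

### 1.1 Schedules and Worst-case Optimality

Under insertions, the largest possible output is the AGM bound [2], which depends only on the sizes of the relations. Under deletions, timing matters too. Consider a triangle query with $z\gg N$ updates. If two relations keep $N$ tuples while short-lived tuples pass through the third, there can be $\Theta(zN)$ changes. If all three are sliding windows of size $N$ that advance together, the maximum is $\Theta(z\sqrt N)$.

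We therefore fix the *schedule* $\sigma$, that is, the lifespans of the tuples, and let an adversary choose their values. This gives two benchmarks.

- $\mathrm{MaxOut}(\sigma)$ is the largest number of output changes of a workload with schedule $\sigma$.
- $\mathrm{MaxOut}^{\ne}(\sigma)$ is the same maximum over *duplicate-free* workloads, which never insert a tuple twice into the same relation.

An algorithm is *worst-case optimal* for one of these classes if its cost is $O(z)$ plus a constant times the benchmark. On insertion-only schedules both benchmarks are the AGM bound up to constants. So each is a natural way to extend the theorem of [1], and the second excludes exactly the repeated records that [1] identifies as the difficulty.

### 1.2 Existing Approaches

**Delta queries.** Delta-GJ keeps only indices on the input and runs Generic Join [3] on each update. Incremental Leapfrog Triejoin [4] supports deletions, but its additional indices can be superlinear in the input.

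**Materialized views.** Abo Khamis et al. [5] encode lifespans as extra attributes. They obtain amortized update time $\tilde O(N^{w(\widehat Q)-1})$, where $w(\widehat Q)$ is the fractional hypertree width of the extended query. Heavy-light partitioning gives further bounds [6]. These methods may store superlinear views, and their bounds do not depend on the schedule. The lower bounds in [5] either assume the OMv conjecture or are relative to the unknown cost of static evaluation.

### 1.3 Our Approach and Contributions

1. **Delta-GJ is optimal for every schedule (Theorem 3.2).** For every fixed join without self-joins, its cost is $O(z+\mathrm{MaxOut}(\sigma))$. This answers the question of [1] without logarithmic loss.
2. **An AGM bound for schedules (Theorem 3.3).** Up to polylogarithmic factors, $\mathrm{MaxOut}(\sigma)$ is the largest sum of AGM bounds over disjoint time intervals.
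3. **The guarantee cannot be extended to duplicate-free workloads (Theorem 4.2).** For one labelled subgraph query and one family of schedules, no always-correct algorithm with memory $N^{1+o(1)}$ is worst-case optimal. With linear memory every such algorithm loses a factor $\Omega(\log N)$, and Delta-GJ loses $\Omega(N^{1/10})$. Memory $O(N^{7/5})$ restores optimality.
4. **The duplicate-free benchmark is undecidable (Theorem 4.3).** This holds already for static tables joined with streams that hold one edge at a time.

The third result is our main lower bound. It is logarithmic, and it concerns computation, not communication alone. The factor $\log N$ has the order of the strongest cell-probe bounds we know for explicit static problems in linear space [7].

## 2. Preliminaries

### 2.1 Notation

Let $Q:=R_1(X_1),\dots,R_n(X_n)$ be a join of $n$ distinct relations over a set $V$ of $m$ attributes. It is a *labelled subgraph query* if all arities are one or two. The query is fixed, and constants may depend on it. Logarithms are to base 2.

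A *workload* is a sequence of $z\ge2$ updates to an initially empty database. Each update inserts an absent tuple or deletes a present one. We write $R_i[t]$ and $Q[t]$ for the states after update $t$. A *change* at time $t$ is an element of $Q[t]\,\triangle\,Q[t-1]$.

A *record* is one stay of a tuple in a relation. Its *lifespan* is the interval of times at which it is present. The *schedule* lists the lifespans of each relation. Any assignment of tuples to these lifespans is again a workload, provided that lifespans receiving the same tuple of the same relation are disjoint.

We write $\mathrm{AGM}(N_1,\dots,N_n)$ for the maximum of $\prod_v d_v$ over reals $d_v\ge1$ with $\prod_{v\in X_k}d_v\le N_k$ for all $k$. It is $0$ if some $N_k=0$. Relations of these sizes have at most this many join results [2].

### 2.2 Delta-GJ

For each $R_i$, Delta-GJ fixes an attribute order $v_1,\dots,v_m$ that starts with $X_i$. Suppose update $t$ inserts or deletes the tuple $u$ in $R_i$. If another relation is empty, there is nothing to report.

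Otherwise, for $j\ge|X_i|$, let $P_j(t)$ be the set of assignments to $v_1,\dots,v_j$ that agree with $u$ and, for each $k\ne i$, with some tuple of $R_k[t]$. Then $P_m(t)$ is the set of changes.

To extend $p\in P_j(t)$, each relation containing $v_{j+1}$ offers the $v_{j+1}$-values of its tuples that agree with $p$. The algorithm scans the smallest offer, of size $\mu_t(p)\ge 1$, and tests each value against the others. With unit-cost hashing, as in [1], the total cost is
$$\Theta\Big(z+\sum_t\sum_{j<m}\ \sum_{p\in P_j(t)}\mu_t(p)\Big).\tag{1}$$
Evaluated depth first, it uses memory linear in the current database.

### 2.3 Cell-Probe Model

An algorithm has $M$ cells of $\omega=O(\log N)$ bits, with $M\le2^\omega$. It processes each update by reading and writing cells, and reports the changes before the next update arrives. Its cost is the number of these *probes*.

Nothing outside the cells survives between updates. The algorithm may know the schedule and the current time, and may use a free random string, but it must always be correct. A lower bound in this model applies to word-RAM algorithms, and to the total computation of a cluster with $M$ words in all.

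## 3. Arbitrary Workloads

### 3.1 Delta-GJ's Optimality

Veldhuizen [8] proves optimality of a static join by renumbering each list of extensions as $1,2,\dots$, which turns all the work of an intersection into output. Under deletions, a record must keep one number for its whole life while the list around it changes. The next lemma supplies such numbers.

**Lemma 3.1.** *Consider a finite family of integer intervals, of which $D(t)$ contain $t$. There is a random assignment of positive integer ranks to some of them such that:*

1. *intervals of equal rank are disjoint;*
2. *for every $t$ and $\ell\le\lceil D(t)/2\rceil$, with probability at least $1/2$ an interval of rank $\ell$ contains $t$.*

**Theorem 3.2.** *For every $Q$, every choice of the attribute orders, and every workload with schedule $\sigma$, Delta-GJ has cost $O(z+\mathrm{MaxOut}(\sigma))$.*

Both are proved in Appendix A. The hidden constant contains a factor $2^n$. Delta-BiGJoin sends $O(1)$ messages per step of Delta-GJ [1], so the bound also holds for its total communication.

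For a query over a single edge table, apply each update to the $n$ replicas in turn, as in [1]. Tagging each value with its attribute turns a workload on separate relations into a workload on one graph with at least as many changes. The cost is then bounded by the worst case for one graph whose schedule repeats each update $n$ times.

### 3.2 An AGM Bound for Schedules

Let $N_k(t)$ be the number of lifespans of $R_k$ that contain $t$. Let $N_k(t,J)$ be the number of these that lie inside the interval $J$. Define
$$\Phi(\sigma)=\max\ \sum_g \mathrm{AGM}\big(N_1(t_g),\dots,N_i(t_g,J_g),\dots,N_n(t_g)\big).$$
The maximum is over an index $i$, pairwise disjoint intervals $J_g$, and times $t_g\in J_g$. Only the $i$th argument is restricted to $J_g$.

**Theorem 3.3.** *For every $Q$ and $\sigma$,*
$$\Omega\big(\Phi(\sigma)/\log^m z\big)\le\mathrm{MaxOut}(\sigma)\le O\big(\Phi(\sigma)\log^2z\big).$$

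The proof is in Appendix B. Since $\Phi$ is a weighted packing of intervals, dynamic programming computes it within a constant factor in time polynomial in $z$.

## 4. Duplicate-free Workloads

Renumbering gives the same tuple to many records, so it leaves the duplicate-free class. We show that no other argument or algorithm can repair this.

### 4.1 A Query with Few Changes

Consider a triangle with a labelled pendant vertex:
$$Q^*:=R(a,b),\ S(a,c),\ U(b,c),\ T(c,y),\ L(y).$$
For a power of two $s$, put
$$q=s^3,\qquad r=s^9,\qquad N=rs=s^{10}.$$

The schedule $\sigma_N$ first loads three static tables, with $|S|=q^2s$, $|U|=N$ and $|L|=r$. It then runs $qr$ *ticks*. Each tick inserts $s$ tuples into $T$ and then $q$ tuples into $R$. It then deletes the $R$-tuples, followed by the $T$-tuples. So the two streams share a tumbling window. The database has size $\Theta(N)$ after loading, and $z=\Theta(q^2r)=\Theta(N^{3/2})$.

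**Lemma 4.1.** $\mathrm{MaxOut}^{\ne}(\sigma_N)\le2N^{3/2}$.

The reason is that a vertex $c$ can take part in many matches only if it has high degree in $S$ and $U$. Few vertices do, and each can use at most $r$ tuples of $T$.

### 4.2 A Lower Bound for All Algorithms

**Theorem 4.2.** *For large $N=s^{10}$, consider the duplicate-free workloads for $Q^*$ with schedule $\sigma_N$.*

*(a) Every algorithm with $M$ cells that is always correct on these workloads makes, on one of them, an expected*
$$\Omega\!\left(N^{3/2}\cdot\frac{\log N}{\log(2+M/N)}\right)$$
*probes.*

*(b) On one of them, Delta-GJ has cost $\Omega(N^{8/5})$ for all attribute orders.*

*(c) With unit-cost hashing, some algorithm handles all of them in time $O(N^{3/2})$ and memory $O(N^{7/5})$.*

By Lemma 4.1, worst-case optimality means cost $O(N^{3/2})$. Part (a) shows that this forces $M=N^{1+\Omega(1)}$, and part (c) shows that memory is the only obstacle.

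In the hard workloads, inserting $(a,b)$ asks for the intersection of a line $a$ in a finite plane with a random set $U(b)$. Each pair is asked only once. We show that a fast algorithm would still have to be ready for most pairs at once, and that a small sample of its cells would then reveal too much about $U$. The proofs are in Appendices C and D.

### 4.3 Undecidability of the Benchmark

A *clocked query* is a labelled subgraph query whose relations are divided into tables and streams, with a positive integer $e_i$ for each table and a positive integer $k$. Its schedule $\gamma_N$ loads $N^{e_i}$ tuples into table $i$ and then runs $N^k$ ticks. Each tick inserts one tuple into every stream and then deletes these tuples.

**Theorem 4.3.** *It is undecidable whether a given clocked query satisfies*
$$\limsup_{N\to\infty}\log_N\mathrm{MaxOut}^{\ne}(\gamma_N)=k.$$

The proof is in Appendix E. For the queries constructed there, allowing re-insertions gives simply $\mathrm{MaxOut}(\gamma_N)=2N^k$.

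## 5. Related Work

***Optimality for classes of inputs.*** The closest predecessor of Theorem 3.2 is Veldhuizen's theorem [8] for static classes closed under renumbering. We use his transformation, and add the ranking that makes it respect lifespans. The two-colouring of a minimal interval cover in Lemma 3.1 is classical.

***Lifespans in view maintenance.*** Wang et al. [9] and Hu and Wang [10] bound maintenance cost through the way lifespans nest. Abo Khamis et al. [5] order the records of a match by the scales of their lifespans. The upper bound in Theorem 3.3 uses a similar grouping.

***Cell-probe bounds.*** Theorem 4.2(a) uses cell sampling, due to Panigrahy, Talwar and Wieder [11] and developed by Larsen [7]. A tick resembles Pătraşcu's multiphase problem [12]. Our contribution is to place a hard intersection problem inside a class of workloads whose worst-case output is only linear in the number of updates.

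***Entropy and output size.*** Under functional dependencies, worst-case output size is governed by entropy [13, 14]. In Theorem 4.3 no dependencies are declared. They arise because a tuple that occurs once identifies its tick. The source of undecidability is a theorem of Yashfe [15].

## 6. Future Work

We leave three questions. First, is the loss in linear memory polynomial for $Q^*$? Second, our hard class fixes the schedule. We do not know whether the lower bound survives when only the peak size and the number of insertions of each relation are fixed. Third, for which queries does Delta-GJ remain optimal on the duplicate-free workloads of every schedule?

## Appendix A. Proofs of Lemma 3.1 and Theorem 3.2

**Lemma 3.1.** For $\ell=1,2,\dots$, remove from the remaining intervals an inclusion-minimal subfamily that has the same union. Call it layer $\ell$.

No member of a layer contains another, so the layer can be sorted by both endpoints at once. Two members that are not consecutive are disjoint, since otherwise they would cover every member between them. Hence each point lies in at most two members of a layer.

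Toss a fair coin, and give rank $\ell$ either to the odd-numbered or to the even-numbered members of layer $\ell$. This gives property 1. If $\ell\le\lceil D(t)/2\rceil$, then at least $D(t)-2(\ell-1)\ge1$ intervals containing $t$ survive the first $\ell-1$ layers. So layer $\ell$ covers $t$, which gives property 2. ∎

**Theorem 3.2.** Fix a workload, a relation $R_i$ with its attribute order, and $j$ with $|X_i|\le j<m$. Put $Y=\{v_1,\dots,v_j\}$ and $v=v_{j+1}$. Let $\Gamma$ be the sum of $\mu_t(p)$ over the updates $t$ to $R_i$ and all $p\in P_j(t)$. By (1), it suffices to show that $\Gamma\le2^n\,\mathrm{MaxOut}(\sigma)$.

We build a random workload with the same schedule. Leave $R_i$ unchanged. For each $k\ne i$, group the records of $R_k$ by their values on $X_k\cap Y$, and rank each group independently by Lemma 3.1. Then rewrite the tuples as follows.

- If $v\in X_k$, a record of rank $\ell$ keeps its values on $Y$, gets $v=\ell$, and gets $0$ on all later attributes.
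- If $v\notin X_k$, a record of rank 1 keeps its values on $Y$ and gets $0$ on all later attributes.
- Every other record gets values that occur nowhere else.

Two records of $R_k$ receive the same tuple only if they have the same group and rank. Their lifespans are then disjoint, so the new workload is valid.

Take an update $t$ to $R_i$, a prefix $p\in P_j(t)$, and $\ell\le\lceil\mu_t(p)/2\rceil$. Consider the assignment $(p,\ell,0,\dots,0)$. For $k\ne i$, the group of $R_k$ that agrees with $p$ has at least one record present at $t$. If $v\in X_k$, it has at least $\mu_t(p)$. So the assignment satisfies the new $R_k[t]$ with probability at least $1/2$, independently over $k$.

When all these events occur, the assignment is a change at time $t$, because it agrees with the updated tuple of $R_i$. Different triples $(t,p,\ell)$ give different changes. The expected number of changes is therefore at least $2^{1-n}\cdot\Gamma/2$. ∎

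## Appendix B. Proof of Theorem 3.3

**Upper bound.** An *occurrence* is a choice of one record per relation such that the tuples join and the lifespans have a common point. There are at most twice as many changes as occurrences.

Fix $i$ and a power of two $\lambda$. Call a record of $R_i$ *eligible* if its lifespan has length in $[\lambda,2\lambda)$. Call a record of another relation eligible if its lifespan has length at least $\lambda$. By considering its shortest record, every occurrence consists of eligible records for one of the $O(\log z)$ pairs $(i,\lambda)$.

Cut time into blocks of length $\lambda$. An eligible lifespan that meets a block contains its first or its last point. For each relation, split these records into those containing the first point and the rest. Within the block, the present records of the first class form a shrinking set, and those of the second class form a growing set.

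We can therefore cut the block into $O(\log z)$ pieces, on each of which all $2n$ class sizes vary by at most a factor of two. The number of eligible records of a relation that meet a piece is then at most twice the number present at any time $t$ in the piece. Also, at most two of them carry the same tuple.

Let $J$ be the block together with two blocks on either side. An eligible lifespan of $R_i$ containing $t$ lies in $J$. So the number of eligible occurrences with a common point in the piece is
$$O\big(\mathrm{AGM}(N_1(t),\dots,N_i(t,J),\dots,N_n(t))\big).$$
Choose the piece with the largest such term in each block. The intervals $J$ of blocks that are congruent modulo 5 are disjoint, so the chosen terms sum to at most $5\Phi$. The number of pieces and the number of pairs $(i,\lambda)$ each cost a factor $O(\log z)$.

**Lower bound.** Take $i$, $J_g$ and $t_g$ attaining $\Phi$, and discard zero terms. For each $g$, round an optimal vector $(d_v)$ down to powers of two, which loses at most $2^m$. There are $O(\log^m z)$ possible vectors. So some vector $d$ is used by a set $G$ of indices with
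$$|G|\prod_v d_v=\Omega(\Phi/\log^m z).$$
Let $B=\prod_v[d_v]$, and let $B_k$ be its projection to $X_k$.

For each $g\in G$, give the tuples of $B_i$ to distinct lifespans counted by $N_i(t_g,J_g)$. This is valid because the $J_g$ are disjoint. For each $k\ne i$, independently rank all lifespans of $R_k$ by Lemma 3.1, and map the ranks $1,\dots,\lceil|B_k|/2\rceil$ into $B_k$ by a uniformly random injection. All remaining records get values that occur nowhere else.

Since $N_k(t_g)\ge|B_k|$, each tuple of $B_k$ is present at $t_g$ with probability at least $1/4$. So each point of $B$ lies in $Q[t_g]$ with probability at least $4^{1-n}$. If it does, it entered the output during $J_g$, because its $R_i$-record was inserted then. The expected number of changes is at least $4^{1-n}|G||B|$. ∎

## Appendix C. Proofs of Lemma 4.1 and Theorem 4.2(c)

**Lemma 4.1.** Fix a duplicate-free workload and a value $c$. Let $\alpha_c$ and $\beta_c$ be the degrees of $c$ in $S$ and $U$.

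In tick $\tau$, let $x_\tau$ count the tuples $(c,y)\in T$ with $y\in L$. Let $g_\tau$ count the tuples $(a,b)\in R$ with $(a,c)\in S$ and $(b,c)\in U$. The tick has $x_\tau g_\tau$ matches involving $c$.

The schedule gives $x_\tau\le s$ and $g_\tau\le q$. Since no tuple is repeated, $\sum_\tau x_\tau\le r$ and $\sum_\tau g_\tau\le\alpha_c\beta_c$. So $c$ is in at most $\min(qr,\,s\alpha_c\beta_c)$ matches overall. By the Cauchy–Schwarz inequality,
$$\sum_c\min(qr,\,s\alpha_c\beta_c)\le\sum_c\sqrt{qrs\,\alpha_c\beta_c}\le\sqrt{qrs\,|S|\,|U|}=s^{15}.\tag{2}$$
Each match causes two changes, and $s^{15}=N^{3/2}$. ∎

**Theorem 4.2(c).** Call $c$ *light* if $s\alpha_c\beta_c\le qr$, and *heavy* otherwise. After loading, build a hash table that maps each pair $(a,b)$ to its light common neighbours. By (2), it has at most $s^{14}=N^{7/5}$ entries, and it takes $O(N^{7/5})$ time to build.

Updates to $T$ happen while $R$ is empty and cause no changes. We keep the current tuples $(c,y)\in T$ with $y\in L$, grouped by $c$. On an update to $R(a,b)$, look up the light common neighbours and report their kept tuples. Then test every kept tuple with heavy $c$ against $S$ and $U$.

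Each pair $(a,b)$ is updated at most twice, so the lookups cost $O(z+s^{14})$ plus the number of changes. A heavy $c$ has at most $r$ kept tuples over the whole workload, and each is tested $2q$ times. By (2), these tests cost $O(s^{15})$. ∎

## Appendix D. Proof of Theorem 4.2(a) and (b)

### The hard workloads

Fix distinct $x_1,\dots,x_s\in\mathbb F_q$. The values of $c$ are the $sq$ *points* of $[s]\times\mathbb F_q$. The values of $a$ are the $q^2$ *lines*
$$\{(i,\ \alpha x_i+\beta):i\in[s]\},\qquad \alpha,\beta\in\mathbb F_q.$$
Each point lies on $q$ lines. Let $S$ be the incidence relation, and let $L=[r]$.

The values of $b$ are $r$ *rows*. Each row has an independent, uniformly random set $U(b)$ of $s$ points, and these sets form $U$. Each line has an independent, uniformly random permutation of the rows.

The ticks form $r/q$ *passes*. Every pass visits all lines in a fixed order, one per tick. In a tick of line $a$:

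- $T$ receives $(c,y)$ for each $c\in a$, where $y$ counts the ticks so far, including this one, whose line contains $c$. Note that $y\le q\cdot r/q=r$.
- $R$ receives $(a,b)$ for the next $q$ rows of the permutation of $a$.

This workload is duplicate-free and has schedule $\sigma_N$. The updates after loading do not depend on $U$. The changes reported when $(a,b)$ is inserted reveal $a\cap U(b)$.

### Part (b)

Consider any of the $q^2r$ insertions into $R$. If $c$ is the next attribute, then $S$, $U$ and $T$ each offer $s$ values. If $y$ is next, every value of $y$ in $T$ becomes a prefix. For that prefix, the smallest offer for $c$ has as many values as $T$ has tuples with this $y$. These sizes sum to $s$. In both cases (1) is $\Omega(sq^2r)=\Omega(N^{8/5})$. ∎

### Part (a)

By adding unused cells and widening the words, we may assume $M\ge N$ and $\log M\le\omega\le C\log s$ for a constant $C\ge1$. Put
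$$\eta=\frac1{400C},\qquad p=\frac{\eta N}{M},\qquad \theta=\frac{\log s}{4\log(1/p)}.$$
Then $p^\theta=s^{-1/4}$ and $\theta\le\log s$. Suppose that the expected number of probes on a random hard workload is at most $\theta q^2r/16$. We derive a contradiction for large $s$, which proves the claim.

**Step 1: Many alternative insertions are cheap.** Choose a pass $\rho$ uniformly from the first $r/(2q)$ passes, and choose $j\in[q]$ uniformly. Call $(a,b)$ *fresh* if $b$ is not among the first $(\rho-1)q+j-1$ rows in the permutation of $a$. Every line has the same number of fresh rows, and this number exceeds $r/2$.

For a fresh pair, run the workload up to the $j$th $R$-insertion in the tick of $a$ in pass $\rho$, and insert $(a,b)$ there instead. This is a prefix of another hard workload, so the algorithm answers correctly. Let $\mathrm{cost}(a,b)$ be the number of probes of this insertion, and let $A(a,b)$ be the set of addresses probed.

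Given everything before that insertion, the actual row is uniform among the fresh rows of $a$. There are $q^2r/2$ triples $(\rho,j,a)$. So the mean of $\mathrm{cost}(a,b)$ over the fresh pairs has expectation at most $\theta/8$. The expected number of probes in pass $\rho$ is at most $\theta q^3/8$. Hence
$$F=\frac{\text{probes in pass }\rho}{q^3}+\text{mean cost of a fresh pair}$$
has expectation at most $\theta/4$.

Fix the algorithm's random string, the permutations, $\rho$ and $j$ so that the expectation over $U$ is still at most $\theta/4$. At least half of all tables $U$ then have $F\le\theta/2$. Call them *good*.

For a good $U$, pass $\rho$ makes at most $\theta q^3$ probes. At least half of the fresh pairs, and so at least $q^2r/4$ pairs, are *cheap*, meaning that their cost is at most $\theta$. Let $G_b$ be the set of lines that form a cheap pair with $b$. Call $b$ *rich* if $|G_b|\ge q^2/8$. At least $r/8$ rows are rich.

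**Step 2: Few cells answer many pairs in many rows.** Fix a good $U$. We choose three sets of addresses.

- $Z_0$ contains the addresses probed in pass $\rho$. Its size is at most $\theta q^3=o(N)$.
- An address is *popular* for a rich row $b$ if it lies in $A(a,b)$ for more than an $s^{-3/4}$ fraction of the lines $a\in G_b$. A row has at most $\theta s^{3/4}$ popular addresses. Their union $Z_1$ has size at most $\theta s^{3/4}r=o(N)$.
- $Z_2$ contains each address independently with probability $p$.

For a rich row $b$, let $f_b$ be the fraction of lines $a\in G_b$ for which $Z_2$ contains all addresses of $A(a,b)$ that are not popular for $b$. Then $\mathbb E f_b\ge p^\theta=s^{-1/4}$.

The events for two lines are independent unless the lines share such an address. A given line shares one with at most a $\theta s^{-3/4}$ fraction of $G_b$. So $\operatorname{Var}f_b\le\theta s^{-3/4}$, and Chebyshev's inequality gives
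$$\Pr\big[f_b<s^{-1/4}/2\big]\le4\theta s^{-1/4}=o(1).$$

With probability $1-o(1)$, at least half of the rich rows therefore have $f_b\ge s^{-1/4}/2$. With probability at least $1/2$, we have $|Z_2|\le2\eta N$. Fix a choice with both properties, and put $Z=Z_0\cup Z_1\cup Z_2$.

Then $|Z|\le3\eta N$. Moreover, there are at least $r/16$ rows $b$ for each of which at least an $s^{-1/4}/16$ fraction of all lines $a$ are fresh for $b$ and satisfy $A(a,b)\subseteq Z$.

**Step 3: Decoding.** The *message* of $U$ lists the addresses in $Z$ and their contents at the start of pass $\rho$. It has at most $6\eta\omega N$ bits.

A decoder that knows the choices fixed in Step 1 can replay the pass from the message. Indeed, the updates do not depend on $U$, and all probes fall in $Z_0$. So it knows the contents of $Z$ at every moment of the pass.

For each fresh pair, the decoder simulates the alternative insertion and abandons the attempt if a probe leaves $Z$. If the attempt succeeds, it learns $a\cap U(b)$. Let $E_b$ be the set of points that lie on no line that succeeds for $b$. The message determines both $E_b$ and $U(b)\setminus E_b$.

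**Step 4: Counting.** The $s$ points of a uniformly random line are pairwise independent, and each is uniform in its column. So the number of them in a nonempty set $E$ has mean $|E|/q$ and variance at most $|E|/q$. By Chebyshev's inequality, at most a $q/|E|$ fraction of the lines miss $E$.

For each of the $r/16$ rows from Step 2, this gives $|E_b|\le16qs^{1/4}\le q\sqrt s$. Given the message, $U(b)\cap E_b$ is a subset of $E_b$ of known size at most $s$. The number of possibilities for $U(b)$ is thus at most
$$\binom{\lfloor q\sqrt s\rfloor}{s}\le s^{-s/2}\binom{qs}{s}.$$

So the good tables that share one message form at most a fraction $s^{-(s/2)(r/16)}=s^{-N/32}$ of all tables. Half of all tables are good, and $6\eta\omega\le(\log s)/64$. Therefore
$$\tfrac12\le2^{6\eta\omega N+1}\,s^{-N/32}\le2s^{-N/64},$$
which is false for large $s$. ∎

## Appendix E. Proof of Theorem 4.3

A matroid on a finite set $E$ is *almost entropic* if its rank function $\mathrm{rk}$ is a limit of functions $A\mapsto H(\xi_A)$, where $(\xi_e)_{e\in E}$ are finitely supported random variables. We use two known results.

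- No algorithm decides whether a given finite matroid is almost entropic [15, Theorem 1, in the equivalent form stated there].
- The closure of the set of such entropy functions is a convex cone [16]. In particular, the base of the logarithm does not matter.

We may assume that the matroid has no loops and has rank $k\ge2$. A *hyperplane* is a flat of rank $k-1$. If $e$ is outside the closure of $A$, then some hyperplane contains $A$ but not $e$.

**The query.** Take an attribute $x_e$ for each $e\in E$ and an attribute $y_F$ for each hyperplane $F$. The relations are:

- a unary table on each $x_e$, with $N$ tuples;
- a table on $(x_e,y_F)$ for each $e\in F$, with $N^{k-1}$ tuples;
- a stream on $(x_e,y_F)$ for each $e\notin F$.

There are $N^k$ ticks. Every attribute occurs in a stream, so each tick has at most one match. If $K$ ticks have a match, there are $2K$ changes. We show that the exponent equals $k$ exactly when the matroid is almost entropic.

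**Exponent $k$ implies almost entropic.** For any $\varepsilon>0$, take a duplicate-free workload with $K\ge N^{k-\varepsilon}$. Choose one of its $K$ matches uniformly, and measure entropy to base $N$.

For $e\notin F$, the pair $(x_e,y_F)$ identifies the tick, so $H(x_e,y_F)\ge k-\varepsilon$. The tables give $H(x_e)\le1$, and $H(x_e,y_F)\le k-1$ for $e\in F$. It follows that $k-1-\varepsilon\le H(y_F)\le k-1$. Hence
$$H(x_e\mid y_F)\ge1-\varepsilon\quad(e\notin F),\qquad H(x_e\mid y_F)\le\varepsilon\quad(e\in F).$$

If $e$ is outside the closure of $A$, choose a hyperplane $F\supseteq A$ with $e\notin F$. Then
$$H(x_e\mid x_A)\ge H(x_e\mid y_F)-H(x_A\mid y_F)\ge1-|E|\varepsilon.$$

Adding the elements of a basis of $A$ one at a time gives $H(x_A)\ge\mathrm{rk}(A)-k|E|\varepsilon$. Next, add $k-\mathrm{rk}(A)$ elements to $A$, each of which raises the rank. The total entropy is at most $\log_NK\le k$, so $H(x_A)\le\mathrm{rk}(A)+k|E|\varepsilon$. Since $\varepsilon$ is arbitrary, the matroid is almost entropic.

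**Almost entropic implies exponent $k$.** We use the standard method of types. Take variables with rational probabilities and $|H(\xi_A)-\mathrm{rk}(A)|\le\varepsilon$ for all $A$, measured in bits. For a multiple $\ell$ of the denominators, let $\mathcal T$ be the set of length-$\ell$ sequences of outcomes that have exactly this empirical distribution.

The projection $\pi_A\mathcal T$ has size between $2^{\ell H(\xi_A)-O(\log\ell)}$ and $2^{\ell H(\xi_A)}$. All fibres of $\pi_A$ have equal size, since permutations of the $\ell$ positions act transitively on $\mathcal T$.

For $e\notin F$, the set $F\cup\{e\}$ has rank $k$, so the fibres of $\pi_{F\cup\{e\}}$ have size at most $2^{2\varepsilon\ell+O(\log\ell)}$. A greedy choice gives a subset $\mathcal T'\subseteq\mathcal T$ on which all these projections are injective, with
$$|\mathcal T'|\ge2^{(k-3\varepsilon)\ell-O(\log\ell)}.$$

Put $N=\lceil2^{(1+\varepsilon)\ell}\rceil$. Then $|\pi_e\mathcal T|\le N$, $|\pi_F\mathcal T|\le N^{k-1}$ and $|\mathcal T'|\le N^k$. Devote one tick to each sequence in $\mathcal T'$, with $x_e$ its projection to $e$ and $y_F$ its projection to $F$.

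The tables have room for all required tuples, because $y_F$ determines $x_e$ when $e\in F$. The streams are duplicate-free by injectivity. Fill the unused records with values that occur nowhere else. Letting $\ell\to\infty$ shows that the exponent is at least $(k-3\varepsilon)/(1+\varepsilon)$ for every $\varepsilon>0$, so it equals $k$. ∎
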